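# A SHORT PROOF OF TIME REGULARITY FOR OPTIMAL TRAJECTORIES IN $L^1$ WITH UNIFORMLY CONVEX CONGESTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In connection with Mean Field Games with jumps, Dumas and Santambrogio studied curves of probability densities which minimize their $L^1$ length plus a uniformly convex congestion cost, a potential energy and boundary penalizations. We give a short proof of their main theorem. If the potential is Lipschitz in time with values in $L^2$, and the penalizations are 1-Lipschitz and weakly lower semicontinuous on $L^1$, then minimizers exist and are Lipschitz in time with values in $L^2$. The minimizer is unique when the penalizations are convex, as they are in that work. The estimate follows, with the sharp constant, from one comparison: on a time interval we contract the curve towards its own mean. The same comparison handles the discounted infinite-horizon problem.

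## 1. INTRODUCTION

This note concerns a variational problem from the theory of Mean Field Games, which goes back to Lasry and Lions [11] and to Huang, Malhamé and Caines [9]. In the model of Dumas and Santambrogio [5, 6], agents move by jumps and pay for each of them. The density $\rho$ of the population is then found by minimizing

$$F(\rho):=\int_0^T\!\!\int_\Omega\big(|\dot\rho|+V\rho+f(\rho)\big)\,dx\,dt+\psi_0(\rho(0))+\psi_T(\rho(T))$$

among curves of probability densities. The term in $|\dot\rho|$ is the length of the curve in $L^1(\Omega)$, so curves of finite energy may be discontinuous.

The main result of [5] (Theorem 3.3; we follow the numbering of the preprint) shows that optimal curves are much more regular. Assume that $f''\ge c_0>0$, that $t\mapsto V(t)\in L^2(\Omega)$ is $C_0$-Lipschitz, and that $\psi_0,\psi_T$ are 1-Lipschitz and weakly lower semicontinuous on $L^1(\Omega)$. Then there is a minimizer, and it is $C_0/c_0$-Lipschitz with values in $L^2(\Omega)$. This value of the constant appears in [5, Remark 3.4]. The uniqueness asserted in [5] also uses the convexity of $\psi_0,\psi_T$. Convexity is assumed at the start of Section 3 of that paper, although not repeated in the theorem, and it cannot be omitted (Remark 3.4 below).

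The proof in [5], the only one we know of, makes five simultaneous approximations. It smooths the absolute value, penalizes the mass constraint, penalizes negative values, damps the boundary costs and discretizes $\Omega$. It then applies a maximum principle to the differentiated Euler–Lagrange system, treats the endpoints through transversality conditions, and returns to $F$ by means of recovery sequences.

Related estimates are known for the Rudin–Osher–Fatemi problem [13] in one variable, where the derivative of the minimizer is dominated, as a measure, by that of the datum. This was proved in [1, 2] for scalar functions, by Giacomelli and Łasica [7] for values in $\mathbb R^n$, and by Grochulska and Łasica [8] when length is measured with any norm on $\mathbb R^n$. These results concern unconstrained problems with a quadratic cost. The proof in [8] also goes through the Euler–Lagrange equation of a regularized functional.

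Here we work directly with a minimizer of $F$. Let $\rho_I$ be its mean over a time interval $I$. Moving $\rho$ towards $\rho_I$ on $I$ preserves the constraints and the boundary values, and does not increase the length. Minimality and the expansion of a square then give

$$c_0^2\int_I\|\rho(s)-\rho_I\|_{L^2}^2\,ds\le\int_I\|V(s)-V_I\|_{L^2}^2\,ds.\tag{1}$$

Since mean oscillations characterize Lipschitz curves, the estimate follows. No Euler–Lagrange equation, Lagrange multiplier or approximation of $F$ is involved.

The ingredients have precedents. It is classical that local averaging does not increase the variation of a function of one variable, as in the projection step of Godunov's scheme. The mean oscillation criterion is due to Campanato [3] and Meyers [12]. Convex combinations of a minimizer with its reparametrizations were used to study jump sets by Valkonen [14] and by Chambolle and Łasica [4], and our competitor is a combination of this kind. What we have not found in the literature is inequality (1), together with the proof it provides.

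Section 2 proves the mean oscillation criterion with the exact constant. Section 3 proves the theorem, including existence, and Section 4 adapts the argument to an infinite horizon. No result of [5] is used. We do not revisit its sections on space regularity and numerics.

## 2. LIPSCHITZ REGULARITY IN THE HILBERT SETTING

For a curve $u$ and a bounded interval $I$ we write $u_I:=\frac1{|I|}\int_Iu(s)\,ds$.

**Lemma 2.1.** *Let $H$ be a Hilbert space, $u\in L^2((0,T);H)$, $M\ge0$ and $\delta>0$. Suppose that*

$$\int_I\|u(s)-u_I\|^2\,ds\le M^2\int_I(s-t)^2\,ds$$

*for every interval $I=(t-h,t+h)\subset(0,T)$ with $0<h<\delta$. Then $u$ agrees a.e. with an $M$-Lipschitz curve on $[0,T]$.*

*Proof.* Set $\kappa:=\int_{-h}^hs^2\,ds=2h^3/3$. The kernel $\eta_h(s):=(h^2-s^2)_+/(2\kappa)$ has integral 1. For $t\in(h,T-h)$ and $I=(t-h,t+h)$ we have

$$(\eta_h*u)'(t)=\frac1\kappa\int_I(s-t)\,u(s)\,ds=\frac1\kappa\int_I(s-t)\,(u(s)-u_I)\,ds.$$

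(The middle expression is Lanczos' generalized derivative [10].) By the Cauchy–Schwarz inequality, its norm is at most $\kappa^{-1}\cdot\sqrt\kappa\cdot M\sqrt\kappa=M$. As $h\to0$, the $M$-Lipschitz curves $\eta_h*u$ converge to $u$ in $L^2_{loc}$, hence a.e. along a subsequence. Thus $u$ is $M$-Lipschitz on a set of full measure, and we extend it from that set by continuity. $\square$

## 3. LIPSCHITZ REGULARITY IN THE $L^1$ SETTING

Let $\Omega\subset\mathbb R^d$ have finite positive measure. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(\Omega)$. The probability densities form a closed convex set

$$P:=\Big\{u\in L^1(\Omega):\ u\ge0,\ \int_\Omega u=1\Big\}.$$

The variation of $\rho:[0,T]\to L^1(\Omega)$ on a set $S\subset[0,T]$ is

$$TV(\rho;S):=\sup\Big\{\sum_{k=0}^{N-1}\|\rho(t_{k+1})-\rho(t_k)\|_1:\ t_0\le\dots\le t_N\text{ in }S\Big\},$$

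and $TV(\rho):=TV(\rho;[0,T])$. Let $E$ be the set of curves $\rho:[0,T]\to P$ of finite variation which belong to $L^2((0,T)\times\Omega)$. The problem is

$$\min_{\rho\in E}F(\rho),\qquad F=A+J,\tag{2}$$

where

$$A(\rho):=\psi_0(\rho(0))+TV(\rho)+\psi_T(\rho(T)),\qquad J(\rho):=\int_0^T\!\!\int_\Omega\big(f(\rho)+V\rho\big)\,dx\,dt.$$

**Assumptions.** Throughout this section we suppose the following.

- **(H1)** $f:\mathbb R\to\mathbb R$ is $c_0$-convex for some $c_0>0$, i.e. $g(z):=f(z)-\frac{c_0}2z^2$ is convex.
- **(H2)** $V:[0,T]\to L^2(\Omega)$ is $C_0$-Lipschitz.
- **(H3)** $\psi_0,\psi_T:L^1(\Omega)\to\mathbb R$ are 1-Lipschitz and weakly lower semicontinuous.

**Representatives.** A curve of finite variation has one-sided limits in $L^1(\Omega)$ and is continuous outside a countable set. We call it *normalized* if it is right-continuous on $[0,T)$ and left-continuous at $T$. For such a curve, $TV(\rho)$ is the quantity written $\int_0^T\!\int_\Omega|\dot\rho|$ in the introduction.

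Any $\rho\in E$ can be normalized by replacing its values with the corresponding limits. This leaves $J$ unchanged and lowers $TV$ by at least $\|\rho(0)-\rho(0^+)\|_1+\|\rho(T)-\rho(T^-)\|_1$. By (H3), it does not increase $F$. Minimizers are therefore always taken normalized. In particular, as in [5], their boundary values are their one-sided limits.

The first lemma provides the competitor.

**Lemma 3.1.** *Let $\rho\in E$, let $I\subset(0,T)$ be an open interval, and let $\lambda\in[0,1]$. Define*

$$\rho^\lambda(t):=\begin{cases}\rho_I+\lambda(\rho(t)-\rho_I)&\text{if }t\in I,\\ \rho(t)&\text{if }t\notin I.\end{cases}$$

*Then $\rho^\lambda\in E$, $A(\rho^\lambda)\le A(\rho)$ and $\int_0^T\!\int_\Omega g(\rho^\lambda)\le\int_0^T\!\int_\Omega g(\rho)$.*

*Proof.* We have $\rho_I\in P\cap L^2(\Omega)$, and the values at $0$ and $T$ are unchanged. Since $\rho^\lambda=(1-\lambda)\rho^0+\lambda\rho$, and $P$, $TV$ and $g$ are convex, it suffices to treat $\lambda=0$. The inequality for $g$ is then Jensen's inequality on $I$, for a.e. fixed $x$.

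For $s\in I$, define $\theta_s(t):=s$ if $t\in I$ and $\theta_s(t):=t$ otherwise. Each map $\theta_s$ is nondecreasing, and $\rho^0(t)=\frac1{|I|}\int_I\rho(\theta_s(t))\,ds$ for every $t$. Hence, for $t_0\le\dots\le t_N$,

$$\sum_k\|\rho^0(t_{k+1})-\rho^0(t_k)\|_1\le\frac1{|I|}\int_I\sum_k\|\rho(\theta_s(t_{k+1}))-\rho(\theta_s(t_k))\|_1\,ds\le TV(\rho).\tag{3}$$

Thus $TV(\rho^0)\le TV(\rho)$. $\square$

The second lemma is needed only for existence. Boundary values do not pass to weak limits, so we replace them with means.

**Lemma 3.2.** *Let $\rho_n\in E$ converge weakly in $L^2((0,T)\times\Omega)$, with $\sup_nTV(\rho_n)<\infty$. Then the limit has a normalized representative $\rho\in E$, and $A(\rho)\le\liminf_nA(\rho_n)$.*

*Proof.* Pass to a subsequence along which $A(\rho_n)$ tends to its lower limit. By Mazur's lemma, there are convex combinations $\sigma_n$ of $(\rho_k)_{k\ge n}$ which converge strongly in $L^2$. Along a subsequence, $\sigma_n(t)\to\sigma(t)\in P$ in $L^1(\Omega)$ for all $t$ in a set $S\subset(0,T)$ of full measure. Using convexity and passing to the limit in finite sums, we get

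$$TV(\sigma;S\cap I)\le\limsup_nTV(\rho_n;I)\qquad\text{for every open interval }I\subset(0,T).$$

In particular $\sigma$ has finite variation on $S$. Its right limits along $S$, together with its left limit at $T$, define a normalized curve $\rho\in E$. This curve equals $\sigma$ a.e. and satisfies $TV(\rho;I)\le TV(\sigma;S\cap I)$.

Fix $0<h<T/2$. The mean $(\rho_n)_{(0,h)}$ is at $L^1$ distance at most $TV(\rho_n;[0,h])$ from $\rho_n(0)$, and the analogous bound holds at $T$. As $\psi_0$ and $\psi_T$ are 1-Lipschitz,

$$A(\rho_n)\ge\psi_0\big((\rho_n)_{(0,h)}\big)+TV\big(\rho_n;(h,T-h)\big)+\psi_T\big((\rho_n)_{(T-h,T)}\big).$$

The two means converge weakly in $L^2(\Omega)$, hence weakly in $L^1(\Omega)$, to those of $\rho$. By (H3) and the first paragraph,

$$\lim_nA(\rho_n)\ge\psi_0\big(\rho_{(0,h)}\big)+TV\big(\rho;(h,T-h)\big)+\psi_T\big(\rho_{(T-h,T)}\big).$$

Since $\rho$ is continuous at $0$ and $T$, the right-hand side tends to $A(\rho)$ as $h\to0$. $\square$

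**Theorem 3.3.** *Under (H1)–(H3), Problem (2) has a minimizer. Every normalized minimizer $\rho$ satisfies*

$$\|\rho(t)-\rho(s)\|_2\le\frac{C_0}{c_0}\,|t-s|\qquad\text{for all }s,t\in[0,T],$$

*and consequently*

$$\operatorname*{ess\,sup}_{t\in[0,T]}\int_\Omega|\dot\rho(t,x)|^2\,dx\le\frac{C_0^2}{c_0^2}.$$

*If $\psi_0$ and $\psi_T$ are convex, the normalized minimizer is unique.*

*Proof.* **STEP 1 (existence).** The constant curve $1/|\Omega|$ has finite energy. On $P$ we have $\psi_i\ge\psi_i(0)-1$ for $i=0,T$. Since $g$ lies above an affine function, we also have $J(\rho)\ge\frac{c_0}4\int_0^T\|\rho\|_2^2\,dt-C$. A minimizing sequence is therefore bounded in $L^2$ and in variation, and we extract a weakly convergent subsequence. The functional $J$ is convex and, by Fatou's lemma, lower semicontinuous on $L^2$, so it is weakly lower semicontinuous. By Lemma 3.2, the limit is a minimizer.

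**STEP 2 (comparison).** Let $\rho$ be a minimizer, let $I\subset(0,T)$ be an open interval, and put $w:=\rho-\rho_I$, so that $\int_Iw\,ds=0$. Write $f(z)=g(z)+\frac{c_0}2z^2$ and apply Lemma 3.1. For every $\lambda\in[0,1)$ and every $v\in L^2(\Omega)$,

$$\begin{aligned}0\le F(\rho^\lambda)-F(\rho)&\le\int_I\Big(\frac{c_0}2\|\rho_I+\lambda w\|_2^2-\frac{c_0}2\|\rho_I+w\|_2^2-(1-\lambda)\langle V,w\rangle\Big)ds\\&=(1-\lambda)\int_I\Big(\langle v-V,w\rangle-\frac{1+\lambda}2\,c_0\|w\|_2^2\Big)ds.\end{aligned}$$

Divide by $1-\lambda$ and let $\lambda\to1$. This gives $c_0\int_I\|w\|_2^2\le\int_I\langle v-V,w\rangle$, and the Cauchy–Schwarz inequality yields

$$c_0^2\int_I\|\rho(s)-\rho_I\|_2^2\,ds\le\int_I\|V(s)-v\|_2^2\,ds.\tag{4}$$

The choice $v=V_I$ is inequality (1).

**STEP 3 (regularity).** Take $I=(t-h,t+h)$ and $v=V(t)$. By (H2), the right-hand side of (4) is at most $C_0^2\int_I(s-t)^2ds$. By Lemma 2.1, $\rho$ agrees a.e. with a $C_0/c_0$-Lipschitz curve in $L^2(\Omega)$. That curve is also continuous in $L^1(\Omega)$, and $\rho$ is normalized, so the two agree on all of $[0,T]$. The bound on $\dot\rho$ follows, as Lipschitz curves in a Hilbert space are differentiable a.e.

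**STEP 4 (uniqueness).** If $\psi_0$ and $\psi_T$ are convex, so is $A$. Since $J$ is strictly convex on its domain in $L^2$, two minimizers agree a.e. Being normalized, they agree everywhere. $\square$

**Remark 3.4.** Uniqueness can fail for nonconvex penalizations, and the constant $C_0/c_0$ is sharp. For both examples take $\Omega=(0,1)$, $T=1$, $f(z)=z^2/2$ and $\varphi:=\mathbb 1_{(0,1/2)}-\mathbb 1_{(1/2,1)}$.

First let $V=0$, $\psi_0=0$ and $\psi_T(u)=-|\int\varphi u|$. These data satisfy (H1)–(H3), and $F$ is invariant under $x\mapsto1-x$. A unique minimizer would be symmetric, so it would satisfy $\psi_T(\rho(T))=0$ and $F(\rho)\ge1/2$. But the constant curve $1+\varphi$ has energy $0$.

Next let $V(t)=-t\varphi$ and $\psi_0(u)=-\psi_T(u)=\int\varphi u$. Then $A\ge0$, with equality for $\bar\rho(t)=1+t\varphi$. On $E$, the functional $J$ equals $\frac12\int_0^1\|\rho-\bar\rho\|_2^2\,dt$ up to a constant. Hence $\bar\rho$ is the minimizer, and its speed is $1=C_0/c_0$.

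**Remark 3.5.** The constraint $\rho\ge0$ is part of problem (6) of [5], but only the mass constraint is displayed in the theorem there. Theorem 3.3 also holds with $P=\{u\in L^1(\Omega):\int u=1\}$.

Indeed, positivity was used only to bound a minimizing sequence in Step 1. Without it, we still have, for every $t$,

$$A(\rho)\ge\psi_0(\rho(t))+\psi_T(\rho(t))\ge-C-2\|\rho(t)\|_1.$$

So $F$ is bounded below and its sublevel sets are bounded in $L^2$. Step 1 then gives a minimizer $\rho_n$ of $F+\frac1nTV$, where $TV$ is lower semicontinuous by Lemma 3.2 with zero penalizations. Steps 2 and 3 apply unchanged to $\rho_n$, so $TV(\rho_n)$ is bounded. Finally, $F(\rho_n)\le F(\sigma)+\frac1nTV(\sigma)$ for all $\sigma\in E$. Thus $(\rho_n)$ is a minimizing sequence for $F$ with the bounds that Step 1 requires.

## 4. INFINITE HORIZON PROBLEMS

We now turn to the discounted problem of [5, Theorem 4.1]. Fix $r>0$ and consider the probability measure $d\mu=re^{-rt}dt$ on $[0,\infty)$. Let $E_\infty$ be the set of curves $\rho:[0,\infty)\to P$ whose restriction to each $[0,T]$ belongs to the corresponding set $E$, and put $\ell_\rho(t):=TV(\rho;[0,t])$.

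By Fubini's theorem, the discounted length $\int_0^\infty e^{-rt}\int_\Omega|\dot\rho|$ equals $\int\ell_\rho\,d\mu$. The functional is therefore

$$F_\infty(\rho):=\int_0^\infty\Big(\psi_0(\rho(0))+\ell_\rho(t)+\frac1r\int_\Omega\big(f(\rho)+V\rho\big)\,dx\Big)\,d\mu(t).$$

Here "normalized" means right-continuous. As before, normalizing a curve does not increase its energy.

**Theorem 4.1.** *Let $f$ satisfy (H1), let $\psi_0$ be as in (H3), and let $V:[0,\infty)\to L^2(\Omega)$ be $C_0$-Lipschitz. Then $F_\infty$ has a minimizer in $E_\infty$, and every normalized minimizer is $C_0/c_0$-Lipschitz from $[0,\infty)$ to $L^2(\Omega)$. If $\psi_0$ is convex, the normalized minimizer is unique.*

*Proof.* **STEP 1 (existence and uniqueness).** The constant curve $1/|\Omega|$ has finite energy, and

$$\int_\Omega\big(f(\rho)+V\rho\big)\,dx\ge\frac{c_0}4\|\rho(t)\|_2^2-C(1+t^2),\qquad e^{-rt}\ell_\rho(t)\le\int\ell_\rho\,d\mu.$$

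A minimizing sequence $(\rho_n)$ is thus bounded in $L^2(\mu\otimes dx)$, and in variation on each bounded interval. Extract a weakly convergent subsequence and apply Lemma 3.2 on the intervals $[0,t]$, with no final penalization. The limit has a normalized representative $\rho\in E_\infty$, and at each of its continuity points $t>0$,

$$\psi_0(\rho(0))+\ell_\rho(t)\le\liminf_n\big(\psi_0(\rho_n(0))+\ell_{\rho_n}(t)\big).$$

Fatou's lemma and the weak lower semicontinuity of the running cost show that $\rho$ is a minimizer. If $\psi_0$ is convex, uniqueness again follows from strict convexity.

**STEP 2 (regularity).** Let $\rho$ be a normalized minimizer and let $I=(t-h,t+h)\subset(0,\infty)$. Define $\rho^\lambda$ as in Lemma 3.1, with the weighted mean $m:=\frac1{\mu(I)}\int_I\rho\,d\mu$ in place of $\rho_I$. Since $\theta_s$ maps $[0,\tau]$ into $[0,\theta_s(\tau)]$, the computation (3) gives

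$$\ell_{\rho^0}(\tau)\le\frac1{\mu(I)}\int_I\ell_\rho(\theta_s(\tau))\,d\mu(s).$$

The right-hand side equals $\ell_\rho(\tau)$ for $\tau\notin I$, and equals the $\mu$-mean of $\ell_\rho$ over $I$ for $\tau\in I$. Hence $\int\ell_{\rho^0}\,d\mu\le\int\ell_\rho\,d\mu$, and by convexity the same holds for $\rho^\lambda$.

Jensen's inequality for $g$ and Step 2 of Theorem 3.3 now apply with $d\mu$ in place of $ds$. They give

$$c_0^2\int_I\|\rho(s)-m\|_2^2\,d\mu(s)\le C_0^2\int_I(s-t)^2\,d\mu(s).$$

The density of $\mu$ varies on $I$ by a factor of at most $e^{2rh}$, and $\rho_I$ minimizes the unweighted quadratic deviation from a constant. Therefore

$$\int_I\|\rho(s)-\rho_I\|_2^2\,ds\le\int_I\|\rho(s)-m\|_2^2\,ds\le e^{2rh}\,\frac{C_0^2}{c_0^2}\int_I(s-t)^2\,ds.$$

By Lemma 2.1 and right-continuity, $\rho$ is $e^{r\delta}C_0/c_0$-Lipschitz on every bounded interval, for every $\delta>0$. Letting $\delta\to0$ completes the proof. $\square$
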